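\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\erfinv}{erfinv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Discrete perceptrons, one column at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

The replica symmetric method predicts a storage capacity for each choice of admissible perceptron weights \cite{GarDer88,GutSte90}. Stojnic \cite{Sto13} proved that the prediction is an upper bound for $\pm1$ and $0/1$ weights, and that it is exact for weights in a box. His argument rests on Gordon's min-max comparison theorem. We prove the same results, with exponentially small failure probabilities, without a comparison theorem for Gaussian processes. The weight vector is written in spherical coordinates, and the columns of the pattern matrix are removed one at a time. Each removal is a maximization over a single angle, which the fundamental theorem of calculus bounds with the sharp constant. The proof is self-contained. We also recover the supplementary lowered bound for $\pm1$ weights, using Gaussian isoperimetry for that bound only.

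\vspace*{0.2in}\noindent{\bf Index Terms: Discrete perceptrons; storage capacity; Gaussian rotations}.

\section{Introduction}

The storage capacity of a perceptron is the number of random patterns, per weight, that it can store. Gardner \cite{Gar88} computed it for spherical weights by the replica method. For nonnegative margins her formula was proved by Shcherbina and Tirozzi \cite{ShcTir03}, and later by Stojnic \cite{StoGar13} in a different way. The replica calculation was extended to discrete and to bounded weights in \cite{GarDer88,GutSte90}. In \cite{Sto13}, Stojnic showed that the resulting formulas bound the capacities of the $\pm1$ and $0/1$ perceptrons from above, and that they give the capacity of the box-constrained perceptron exactly.

The shortest proof of these results known to us is still essentially the original one, now usually phrased through the convex Gaussian min-max theorem \cite{TOH15}. Its main ingredient is Gordon's theorem \cite{Gordon85,Gordon88}. That theorem is usually proved by interpolating between two doubly indexed Gaussian arrays, controlling the signs of the mixed second derivatives of a smoothed min-max, and passing to infinite index sets. One then has to analyze an auxiliary random optimization problem, using a concentration inequality.

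We replace this apparatus by a one-variable fact: the maximum of a function is at most its value at zero plus its total ascent away from zero, with equality for concave functions. Applying this once to each column of the pattern matrix gives the scalar replica symmetric formula directly. The only property of Gaussian vectors involved is rotation invariance, which also gives the concentration that we need.

Several ingredients are borrowed. Differentiating along a rotation of two independent Gaussian vectors is the idea of Maurey and Pisier \cite{Pisier86}. Bounding a maximum by total ascent is familiar from Rice's method, see e.g.\ \cite{Davies77}. Treating one variable at a time is in the spirit of Lindeberg's method and of the proof of the contraction principle in \cite{LedTal91}. Proving feasibility by applying the same estimate to the dual problem is Stojnic's idea \cite{StoGar13,Sto13}. Our contribution is the column recursion of Section \ref{sec:uniform}, together with the observation that it loses nothing to leading order. We have not found it in the literature.

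Section \ref{sec:setup} sets up the problem, and Section \ref{sec:known} states the theorem to be proved. Section \ref{sec:uniform} contains the main estimate. Sections \ref{sec:pm}, \ref{sec:01} and \ref{sec:box} apply it to the three perceptrons, and Section \ref{sec:conc} discusses its scope.

\section{Perceptrons as feasibility problems}
\label{sec:setup}

Let $H$ be an $m\times n$ matrix with i.i.d.\ standard normal entries and columns $H_1,\dots,H_n$. We take $n$ large and $m=\alpha n$, with $\alpha>0$ fixed. Given a margin $\kappa\in\R$ and a nonempty compact set $A\subset[-1,1]$ of admissible weights, the patterns can be stored if the system
\begin{equation}
Hx\geq\kappa\sqrt n\,\one,\qquad x\in A^n,\label{eq:feas}
\end{equation}
has a solution. The sets $\{-1,1\}$, $\{0,1\}$ and $[-1,1]$ are indicated by the subscripts $\pm1$, $01$ and $box$. As in \cite{Sto13}, violation of the constraints is measured by
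\[
\xi(x)=N\Big(\kappa\one-\frac{Hx}{\sqrt n}\Big),\qquad
N(v)=\max_{\lambda\geq0,\ \|\lambda\|=1}\lambda^Tv,\qquad
\xi_A=\min_{x\in A^n}\xi(x).
\]
Thus $x\in A^n$ solves (\ref{eq:feas}) exactly when $\xi(x)\leq0$.

Norms and Lipschitz constants are Euclidean, and $v_+$ is the coordinatewise positive part of $v$. The letter $Z$ denotes a standard normal variable, and $g,g',h$ denote independent standard normal vectors, independent of $H$. An event has \emph{overwhelming probability} if its probability is at least $1-e^{-cn}$ for some $c>0$ and all large $n$.

\section{Known results}
\label{sec:known}

\subsection{Statistical mechanics}

For $x\in A^n$, the number $\beta=\|x\|^2/n$ lies in $B_A=[\min_{u\in A}u^2,\max_{u\in A}u^2]$. On this interval put
\begin{equation}
D(\beta)=\sqrt{E(\kappa+\sqrt\beta Z)_+^2},\qquad
W_A(\beta)=\inf_{\gamma\in\R}\Big(\gamma\beta+E\max_{u\in A}(uZ-\gamma u^2)\Big).\label{eq:DW}
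\end{equation}
With Gardner's function $f_{gar}(\kappa)=E(\kappa+Z)_+^2$, one has $D(\beta)^2=\beta f_{gar}(\kappa/\sqrt\beta)$ for $\beta>0$. The replica symmetric prediction \cite{GarDer88,GutSte90} for the capacity can be written as
\[
\alpha_A=\sup_{\beta\in B_A,\ \beta>0}\frac{W_A(\beta)^2}{D(\beta)^2}.
\]
For discrete weights it need not be exact. At $\kappa=0$ it gives $\alpha_{\pm1}=4/\pi$, whereas Krauth and M\'ezard \cite{KraMez89} predicted a capacity of about $0.833$.

\subsection{Rigorous results}

The following is the main result of \cite{Sto13}, where it is spread over Theorems 6, 9, 10 and 11.

\begin{theorem}[\cite{Sto13}]\label{thm:main}
Each of the following holds with overwhelming probability.
\begin{enumerate}
\item[(a)] If $A=\{-1,1\}$ and $\alpha>\alpha_{\pm1}$, then (\ref{eq:feas}) has no solution.
\item[(b)] If $A=\{0,1\}$ and $\alpha>\alpha_{01}$, then (\ref{eq:feas}) has no nonzero solution.
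\item[(c)] If $A=[-1,1]$ and $\kappa>0$, then (\ref{eq:feas}) has no solution when $\alpha>\alpha_{box}$, and has a solution when $\alpha<\alpha_{box}$.
\end{enumerate}
\end{theorem}

The zero vector is excluded in (b) because it is a solution exactly when $\kappa\leq0$. The same paper gives quantitative lower bounds on $\xi$ for each $\beta$, and its Theorem 8 lowers the bound in (a) for some margins. We prove these statements too.

In later work, Li, Schramm and Zhou \cite{LSZ24} analyzed a linear program over the solutions of the box-constrained problem, again by Gordon's theorem. For $\pm1$ weights and $\kappa=0$, much longer arguments of Ding and Sun \cite{DinSun19} and Huang \cite{Huang24} establish the Krauth--M\'ezard value under numerical conditions. Shmalo \cite{Shmalo26} reports a computer-assisted verification of those conditions. Chaining gives uniform deviation bounds resembling Theorem \ref{thm:uniform} below \cite{Sch06,LMPV16}, but with a constant factor that prevents them from locating a threshold.

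\section{A uniform probabilistic bound}
\label{sec:uniform}

\subsection{Removing one column}

\begin{lemma}\label{lem:rot}
Let $F:\R^d\to\R$ be $L$-Lipschitz and let $b:\R\to\R$ be convex. Then
\begin{equation}
E\max_{|\theta|\leq\pi/2}\big(F(g\cos\theta+g'\sin\theta)-b(L\theta)\big)
\leq EF(g)+E\max_{|u|\leq\pi L/2}\big(uZ-b(u)\big).\label{eq:rot}
\end{equation}
Also (Maurey and Pisier), for $L,t>0$,
\begin{equation}
P\big(F(g)\geq EF(g)+t\big)\leq e^{-2t^2/(\pi L)^2}.\label{eq:conc}
\end{equation}
\end{lemma}

\begin{proof}
By mollifying we may assume that $F$ is smooth. The vector $g_\theta=g\cos\theta+g'\sin\theta$ and its derivative in $\theta$ are independent standard normal vectors. Hence, given $g_\theta$, the variable $V_\theta=\frac{d}{d\theta}F(g_\theta)$ is centered normal with standard deviation at most $L$.

Every Lipschitz function $X$ on $[-\pi/2,\pi/2]$ satisfies
\begin{equation}
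\max X\leq X(0)+\int_{-\pi/2}^{\pi/2}\big(\sgn(\theta)X'(\theta)\big)_+\,d\theta.\label{eq:ascent}
\end{equation}
Equality holds for concave $X$, since the integrand is then $|X'|$ between $0$ and a maximizer, and zero elsewhere. Take $X(\theta)=F(g_\theta)-b(L\theta)$, so that $X'(\theta)=V_\theta-Lb'(L\theta)$ almost everywhere. For each real $r$, the function $\sigma\mapsto E(\sigma Z-r)_+$ is even and convex, hence nondecreasing for $\sigma\geq0$. The mean of the integrand can therefore only increase when $V_\theta$ is replaced by $LZ$. After this replacement, the integral is the one belonging to the concave function $L\theta Z-b(L\theta)$, so it equals $\max_\theta(L\theta Z-b(L\theta))+b(0)$. Since $X(0)=F(g)-b(0)$, this proves (\ref{eq:rot}).

For (\ref{eq:conc}), write $F(g')-F(g)=\int_0^{\pi/2}V_\theta\,d\theta$. Two applications of Jensen's inequality give
\[
Ee^{s(F(g')-EF(g))}\leq Ee^{s(F(g')-F(g))}\leq\frac2\pi\int_0^{\pi/2}Ee^{\pi sV_\theta/2}\,d\theta\leq e^{(\pi sL)^2/8}.
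\]
Now use Markov's inequality with $s=4t/(\pi L)^2$.
\end{proof}

\subsection{Removing all columns}

In this subsection $A$ may be any nonempty closed subset of $\R$. Fix a continuous function $a:A\to\R$, independent of $n$, such that
\begin{equation}
a^*(t)=\sup_{u\in A}(tu-a(u))\ \text{ is finite for all $t$},\qquad E|a^*(Z)|<\infty.\label{eq:astar}
\end{equation}
Let $f:\R^m\to\R$ be $1$-Lipschitz and put $\bar f(r)=Ef(rg)$. We will bound $\bar f(\|x\|)-f(Hx)-\sum_ja(x_j)$ from above, simultaneously for all $x\in A^n$ with $\|x\|^2\leq n$. All error terms below are uniform in $x$ and $f$.

\paragraph{Spherical coordinates.}
Let $\rho_j=(x_1^2+\dots+x_j^2)^{1/2}$, with $\rho_0=0$. Define $\theta_j\in[-\pi/2,\pi/2]$ by
\[
\rho_{j-1}=\rho_j\cos\theta_j,\qquad x_j=\rho_j\sin\theta_j,
\]
taking $\theta_j=0$ if $\rho_j=0$. Round $\rho_j$ up to a multiple $L_j$ of $\delta=n^{-1/4}$, and call $(L_1,\dots,L_n)$ the \emph{profile} of $x$. A profile is a nondecreasing sequence in a fixed set of at most $n^{3/4}+2$ points of $[0,2\sqrt n]$. There are therefore at most $(n+1)^{n^{3/4}+2}=e^{o(n)}$ profiles.

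Comparing derivatives shows that $|\theta-\sin\theta|\leq1-\cos\theta$ for $|\theta|\leq\pi/2$. Hence $|L_j\theta_j-x_j|\leq2\delta+\rho_j-\rho_{j-1}$, and summing gives
\begin{equation}
\sum_{j=1}^n|L_j\theta_j-x_j|\leq3n^{3/4}.\label{eq:close}
\end{equation}
To use (\ref{eq:close}), we replace $a$ by $b(u)=\max_{|t|\leq\log n}(tu-a^*(t))$. This function is convex and $(\log n)$-Lipschitz on $\R$, and $b\leq a$ on $A$. Consequently
\begin{equation}
\sum_jb(L_j\theta_j)\leq\sum_ja(x_j)+o(n).\label{eq:ba}
\end{equation}
If $|Z|\leq\log n$, the choice $t=Z$ gives $uZ-b(u)\leq a^*(Z)$. Otherwise, $t=0$ gives $uZ-b(u)\leq|uZ|+a^*(0)$. Since $\sqrt n\,E(|Z|1_{|Z|>\log n})\to0$, it follows that
\begin{equation}
E\max_{|u|\leq\pi\sqrt n}(uZ-b(u))\leq Ea^*(Z)+o(1).\label{eq:cost}
\end{equation}

\paragraph{The recursion.}
Fix a profile, and let $T$ be the set of those $x$ that have it. The $L_j$ are now constants, while $\rho_j$ and $\theta_j$ remain functions of $x$. For $0\leq j\leq n$ and $z\in\R^m$, define
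\[
F_j(z)=\sup_{x\in T}\Big(\bar f(\|x\|)-f\Big(\rho_jz+\sum_{i>j}x_iH_i\Big)-\sum_{i>j}b(L_i\theta_i)\Big).
\]
Here the single vector $z$ stands in for the first $j$ columns. The function $F_j$ is $L_j$-Lipschitz and does not involve $H_1,\dots,H_j$. The identity $\rho_{j-1}z+x_jH_j=\rho_j(z\cos\theta_j+H_j\sin\theta_j)$ gives
\[
F_{j-1}(z)\leq\max_{|\theta|\leq\pi/2}\big(F_j(z\cos\theta+H_j\sin\theta)-b(L_j\theta)\big).
\]
Set $z=g$, condition on $H_{j+1},\dots,H_n$, and apply (\ref{eq:rot}) with $H_j$ in the role of $g'$. By (\ref{eq:cost}),
\begin{equation}
EF_{j-1}(g)\leq EF_j(g)+Ea^*(Z)+o(1),\label{eq:step}
\end{equation}
with the same $o(1)$ for every $j$ and every profile.

At $j=n$ we have $F_n(g)\leq\bar f(L_n)-f(L_ng)+\delta(\|g\|+E\|g\|)$, so $EF_n(g)\leq2\delta\sqrt m=o(n)$. At $j=0$ the argument $z$ drops out, and summing (\ref{eq:step}) yields
\[
EF_0=E\sup_{x\in T}\Big(\bar f(\|x\|)-f(Hx)-\sum_jb(L_j\theta_j)\Big)\leq nEa^*(Z)+o(n).
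\]
As a function of the entries of $H$, the variable $F_0$ is $\sqrt n$-Lipschitz. By (\ref{eq:conc}), for any $\epsilon>0$,
\begin{equation}
P\big(F_0\geq EF_0+\epsilon n/2\big)\leq e^{-\epsilon^2n/(2\pi^2)}.\label{eq:tail}
\end{equation}
We have arrived at the main estimate.

\begin{theorem}\label{thm:uniform}
Let $A\subset\R$ be nonempty and closed, let $a:A\to\R$ be continuous and satisfy (\ref{eq:astar}), and let $\epsilon>0$, all independent of $n$. Let $f:\R^m\to\R$ be $1$-Lipschitz. With overwhelming probability, every $x\in A^n$ with $\|x\|^2\leq n$ satisfies
\[
f(Hx)+\sum_{j=1}^na(x_j)\geq\bar f(\|x\|)-nEa^*(Z)-\epsilon n.
\]
\end{theorem}

\begin{proof}
Sum (\ref{eq:tail}) over the $e^{o(n)}$ profiles, and use the bound on $EF_0$ together with (\ref{eq:ba}).
\end{proof}

\subsection{Lower-bounding $\xi$}

Let $A\subset[-1,1]$ be compact again. Take the $1$-Lipschitz function $f(z)=N(\kappa\sqrt n\,\one-z)$, for which $f(Hx)=\sqrt n\,\xi(x)$. If $v_+\neq0$ then $N(v)=\|v_+\|$, and otherwise $v_1\leq N(v)\leq0$. So $N(v)$ is always within $|v_1|$ of $\|v_+\|$. For $v=\kappa\one-\sqrt\beta g$, the average $\|v_+\|^2/m$ has mean $D(\beta)^2$ and variance $O(1/m)$. Since $|\sqrt s-\sqrt t|\leq\sqrt{|s-t|}$, we get, uniformly in $\beta\in[0,1]$,
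\begin{equation}
\bar f(\sqrt{\beta n})=n\sqrt\alpha\,D(\beta)+o(n).\label{eq:fbar}
\end{equation}

Next, $W_A\geq0$ on $B_A$, because $E\max_u(uZ-\gamma u^2)\geq\max_u(-\gamma u^2)\geq-\gamma\beta$. As an infimum of affine functions, $W_A$ is concave and upper semicontinuous, hence continuous on the interval $B_A$. By compactness, for any prescribed accuracy, finitely many values of $\gamma$ approximate the infimum in (\ref{eq:DW}) on all of $B_A$.

\begin{theorem}\label{thm:xi}
Let $\kappa\in\R$ and $\epsilon>0$. With overwhelming probability, every $x\in A^n$ satisfies
\begin{equation}
\frac{\xi(x)}{\sqrt n}\geq\sqrt\alpha\,D(\beta)-W_A(\beta)-\epsilon,\qquad\text{where }\beta=\frac{\|x\|^2}{n}.\label{eq:xi}
\end{equation}
In particular, if $\sqrt\alpha D>W_A$ on a compact set $B\subset B_A$, then with overwhelming probability (\ref{eq:feas}) has no solution with $\|x\|^2/n\in B$.
\end{theorem}

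\begin{proof}
Apply Theorem \ref{thm:uniform} with $a(u)=\gamma u^2$ for each of the finitely many $\gamma$, and insert (\ref{eq:fbar}). For the last statement, take $\epsilon<\min_B(\sqrt\alpha D-W_A)$.
\end{proof}

The estimates for fixed $\beta$ in \cite{Sto13} are stated for $\xi(x)/\sqrt\beta$. They are (\ref{eq:xi}) divided by $\sqrt\beta$, with the values of $W_A$ computed below.

\section{$\pm1$ perceptrons}
\label{sec:pm}

\subsection{The replica symmetric bound}

For $A=\{-1,1\}$ we have $B_A=\{1\}$ and $W_{\pm1}(1)=E|Z|=\sqrt{2/\pi}$. This gives Theorem \ref{thm:main}(a).

\begin{theorem}
For every $\kappa\in\R$ and $\epsilon>0$, with overwhelming probability
\[
\xi_{\pm1}/\sqrt n\geq\sqrt{\alpha f_{gar}(\kappa)}-\sqrt{2/\pi}-\epsilon.
\]
If $\alpha>\alpha_{\pm1}=2/(\pi f_{gar}(\kappa))$, then (\ref{eq:feas}) is infeasible with overwhelming probability.
\end{theorem}

\begin{proof}
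This is Theorem \ref{thm:xi} at $\beta=1$.
\end{proof}

\subsection{Lowering the bound}

This subsection is not needed for Theorem \ref{thm:main}. It shows that column removal also gives the lowered bound of \cite{Sto13}. We use the Gaussian isoperimetric inequality \cite{Borell75,SudTsi74} in the following form: if $F$ is $c$-Lipschitz and $0$ is a median of $F(g)$, then both $P(F(g)>t)$ and $P(F(g)<-t)$ are at most $P(cZ>t)$ for all $t\geq0$.

\begin{lemma}\label{lem:flip}
If $c>0$ and $F$ is $c$-Lipschitz, then $Ee^{\max(F(g),F(-g))}\leq\erfc(-c/\sqrt2)\,Ee^{F(g)}$.
\end{lemma}

\begin{proof}
Subtract a median from $F$, and put $p=E(e^{F(g)}-1)_+$ and $q=E(1-e^{F(g)})_+$. Since $\max(s,t)\leq1+(s-1)_++(t-1)_+$, the ratio of the two expectations in the lemma is at most $(1+2p)/(1+p-q)$. This expression is nondecreasing in $p\geq0$ and in $q\in[0,1/2]$. By isoperimetry, $p$ and $q$ can only increase when $F(g)$ is replaced by $cZ$, and $q$ stays below $1/2$. For $cZ$ the expression equals $Ee^{c|Z|}/Ee^{cZ}=\erfc(-c/\sqrt2)$.
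\end{proof}

For $0\leq j\leq n$, let
\[
M_j=-c\min_{x_1,\dots,x_j\in\{-1,1\}}\Big\|\Big(\kappa\sqrt n\,\one-\sum_{i\leq j}x_iH_i-\sum_{i>j}H_i\Big)_+\Big\|.
\]
Given the columns other than $H_j$, we have $M_{j-1}=F(H_j)$ for a $c$-Lipschitz $F$, and $M_j=\max(F(H_j),F(-H_j))$. Feasibility means $M_n=0$. With $R=\|(\kappa\one+g)_+\|$, applying Lemma \ref{lem:flip} $n$ times gives
\begin{equation}
P(\xi_{\pm1}\leq0)\leq Ee^{M_n}\leq\erfc(-c/\sqrt2)^n\,Ee^{-c\sqrt nR}.\label{eq:lift}
\end{equation}
To bound the last factor, set
\[
J(c)=\sup_{\gamma>0}\Big(-c\gamma+\alpha\log Ee^{-c(\kappa+Z)_+^2/(4\gamma)}\Big).
\]
The integer $k=\lfloor\sqrt nR/2\rfloor+1$ satisfies $k+nR^2/(4k)\leq\sqrt nR+1$. Summing over its possible values and taking $\gamma=k/n$, we obtain
\begin{equation}
Ee^{-c\sqrt nR}\leq e^c\sum_{k\geq1}Ee^{-ck-cnR^2/(4k)}\leq e^c\Big(n^2e^{nJ(c)}+\sum_{k>n^2}e^{-ck}\Big)=e^{nJ(c)+o(n)}.\label{eq:J}
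\end{equation}

\begin{theorem}\label{thm:lift}
Let $A=\{-1,1\}$ and $\kappa\in\R$. If $\log\erfc(-c/\sqrt2)+J(c)<0$ for some $c>0$, then (\ref{eq:feas}) is infeasible with overwhelming probability.
\end{theorem}

\begin{proof}
Combine (\ref{eq:lift}) and (\ref{eq:J}).
\end{proof}

This is Theorem 8 of \cite{Sto13}, with $c=c_3^{(s)}$ and $J(c)/c=I_{per}$. The formula for $I_{per}$ printed there omits the factor $\alpha$ and has the opposite sign on the term $\gamma$, which would make it infinite. We have corrected both misprints.

\section{$0/1$ perceptrons}
\label{sec:01}

For $A=\{0,1\}$, the expression minimized in (\ref{eq:DW}) is the convex function $\gamma\beta+E(Z-\gamma)_+$. For $0<\beta<1$ its derivative in $\gamma$ vanishes when $P(Z>\gamma)=\beta$, and its value there is $E(Z1_{Z>\gamma})$. Thus
\[
W_{01}(\beta)=\frac{1}{\sqrt{2\pi}}e^{-\erfinv(1-2\beta)^2},\qquad W_{01}(0)=W_{01}(1)=0.
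\]
Only the endpoint $\beta=0$ needs attention in order to obtain Theorem \ref{thm:main}(b).

\begin{theorem}
Let $A=\{0,1\}$ and $\kappa\in\R$. If
\[
\alpha>\alpha_{01}=\sup_{0<\beta<1}\frac{e^{-2\erfinv(1-2\beta)^2}}{2\pi\beta f_{gar}(\kappa/\sqrt\beta)},
\]
then with overwhelming probability (\ref{eq:feas}) has no nonzero solution.
\end{theorem}

\begin{proof}
The hypothesis gives $\sqrt\alpha D>W_{01}$ on $(0,1]$. If $\kappa>0$, this also holds at $0$, where $D(0)=\kappa$, and Theorem \ref{thm:xi} applies with $B=[0,1]$.

If $\kappa=0$, choose a constant $\beta_0>0$ so small that at most $2^{m/2}$ vectors have fewer than $\beta_0n$ ones. Each nonzero vector is a solution with probability $2^{-m}$, so a union bound excludes these. Theorem \ref{thm:xi} with $B=[\beta_0,1]$ excludes the rest.

If $\kappa<0$, then $D(\beta)$ vanishes faster than any power of $\beta$ as $\beta\to0$, while $W_{01}(\beta)\geq2\beta W_{01}(1/2)$ for $\beta\leq1/2$ by concavity. So $\alpha_{01}=\infty$, and there is nothing to prove.
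\end{proof}

\section{Box-constrained perceptrons}
\label{sec:box}

Throughout this section $A=[-1,1]$ and $\kappa>0$.

\subsection{Lower-bounding $\xi_{box}$}
\label{sec:boxlow}

For $\gamma\leq0$, the expression minimized in (\ref{eq:DW}) is $E|Z|-\gamma(1-\beta)$, so negative $\gamma$ may be ignored. For $\gamma>0$, the maximizer of $ut-\gamma u^2$ over $[-1,1]$ is the point $u_\gamma(t)$ of that interval nearest to $t/(2\gamma)$. For $\gamma=0$ it is $u_0(t)=\sgn(t)$. Integrating gives
\begin{equation}
W_{box}(\beta)=\inf_{\gamma>0}\Big(\gamma\beta+\frac{e^{-2\gamma^2}}{\sqrt{2\pi}}-\gamma\erfc(\sqrt2\gamma)+\frac{\erf(\sqrt2\gamma)}{4\gamma}\Big),\label{eq:Wbox}
\end{equation}
which is $-\sqrt\beta\,\widehat{f_{box}}(\beta)$ in the notation of \cite{Sto13}. Letting $\gamma\to\infty$ shows that $W_{box}(0)=0$, whereas $D(0)=\kappa>0$. If $\alpha>\alpha_{box}$, we therefore have $\sqrt\alpha D>W_{box}$ on all of $[0,1]$. By Theorem \ref{thm:xi}, $\xi_{box}>0$ with overwhelming probability.

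\subsection{Estimating a support function}

Fix $\beta\in(0,1]$, and let
\[
K=\{x\in[-1,1]^n:\|x\|^2\leq\beta n\},\qquad S(z)=\max_{x\in K}z^Tx.
\]
The function $S$ is nonnegative and $\sqrt{\beta n}$-Lipschitz. The moment $Eu_\gamma(Z)^2$ is continuous in $\gamma\geq0$, equals $1$ at $\gamma=0$, and tends to $0$ as $\gamma\to\infty$. Choose $\gamma$ so that it equals $\beta$, and put $x_j=u_\gamma(h_j)$. By the law of large numbers, $\|x\|^2/n\to\beta$ and
\[
h^Tx/n\to E\big(Zu_\gamma(Z)\big)=\gamma\beta+E\max_{|u|\leq1}(uZ-\gamma u^2)\geq W_{box}(\beta).
\]
Multiplying $x$ by $\min(1,\sqrt{\beta n}/\|x\|)$, a factor tending to $1$, places it in $K$. Fatou's lemma now gives
\begin{equation}
ES(h)\geq nW_{box}(\beta)-o(n).\label{eq:width}
\end{equation}

\subsection{Upper-bounding the sign of $\xi_{box}$}
\label{sec:boxup}

Let $\alpha<\alpha_{box}$, and choose $\beta\in(0,1]$ so that $D=D(\beta)$ satisfies $\sqrt\alpha D<W_{box}(\beta)$. We apply Theorem \ref{thm:uniform} to $H^T$, so that $m$ and $n$ exchange roles. Take $f=S/\sqrt{\beta n}$, take $[0,\infty)$ as the set of coordinate values, and take
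\[
a(u)=\frac{Du^2/2-\kappa u}{\sqrt\beta},\qquad\text{so that}\qquad
a^*(t)=\frac{(\kappa+\sqrt\beta t)_+^2}{2D\sqrt\beta},\qquad Ea^*(Z)=\frac{D}{2\sqrt\beta}.
\]
Multiply the conclusion by $\sqrt\beta$ and use (\ref{eq:width}). For small enough $\epsilon>0$, with overwhelming probability every $\lambda\geq0$ with $\|\lambda\|^2=m$ satisfies
\begin{equation}
\max_{x\in K}\frac{\lambda^THx}{\sqrt n}-\kappa\lambda^T\one
\geq\sqrt\alpha\,ES(h)-mD-\epsilon m
\geq m\Big(\frac{W_{box}(\beta)}{\sqrt\alpha}-D-2\epsilon\Big)>0.\label{eq:dual}
\end{equation}
Suppose that (\ref{eq:feas}) has no solution. Then the compact convex set $HK/\sqrt n$ is disjoint from the closed convex set $\{y:y\geq\kappa\one\}$, so some $\lambda\neq0$ satisfies
\[
\max_{x\in K}\frac{\lambda^THx}{\sqrt n}<\inf_{y\geq\kappa\one}\lambda^Ty.
\]
The infimum must be finite, which forces $\lambda\geq0$, and it then equals $\kappa\lambda^T\one$. After rescaling $\lambda$, this contradicts (\ref{eq:dual}). Hence $\xi_{box}\leq0$ with overwhelming probability, and Theorem \ref{thm:main}(c) is complete.

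\begin{theorem}
Let $A=[-1,1]$ and $\kappa>0$. With $W_{box}$ as in (\ref{eq:Wbox}), let
\[
\alpha_{box}=\max_{0<\beta\leq1}\frac{W_{box}(\beta)^2}{\beta f_{gar}(\kappa/\sqrt\beta)}.
\]
With overwhelming probability, (\ref{eq:feas}) is infeasible if $\alpha>\alpha_{box}$ and feasible if $\alpha<\alpha_{box}$.
\end{theorem}

\begin{proof}
The two statements were proved in Sections \ref{sec:boxlow} and \ref{sec:boxup}.
\end{proof}

\section{Conclusion}
\label{sec:conc}

The three upper bounds and the matching lower bound for the box all come from the one-angle inequality (\ref{eq:rot}). Applied to the columns of $H$, it rules out solutions. Applied to the rows, it rules out separating hyperplanes. The proof also gives a meaning to the term $E\max_u(uZ-\gamma u^2)$ in the replica symmetric formula: it bounds what can be gained by adapting one weight to its own column. Since Theorem \ref{thm:xi} allows any compact $A$, it covers the multilevel weights of \cite{GutSte90} as well.

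The method is narrower than Gordon's theorem, which holds in every dimension and for arbitrary index sets. Theorem \ref{thm:uniform} is asymptotic, and it sees the set of weights only through the norm and a sum of one-variable functions. The perceptrons of \cite{Sto13} have exactly this structure, which is why one-variable calculus suffices for them.

\end{document}
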